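# The Least Payment for a Gaussian Estimate when Enough Agents with Regular Private Costs Compete under Limited Liability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the least expected payment with which a centre can obtain a Gaussian estimate of a required precision, when both costs and effort are hidden and no agent can be fined more than $L\ge0$. The agents are risk neutral and have a diffuse prior. Precision $\theta$ costs $c\theta^\gamma$, and the private coefficients $c$ are drawn independently from a known regular distribution. Once the number of agents passes an explicit threshold, we find the exact infimum over all two-stage mechanisms and their Bayes–Nash equilibria, for every $L$, and approach it with strictly proper scoring rules. We do so both when one agent supplies the estimate and when several estimates are fused. Above a critical fine, hidden effort costs the centre nothing. Below it, the centre must spread the work over a pool of low bidders, with expected effort proportional to $c^{-2\gamma/(2\gamma-1)}$. With at least three agents and no cap on prizes, the infimum is unchanged if the outcome is never observed. For linear costs uniform on $[1,2]$ and no fines, it equals $4\ln2$ for every number of agents from three upwards.

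## 1 INTRODUCTION

A centre that commissions a forecast usually knows neither what the work costs nor how much of it is done. An auction addresses the first difficulty and a scoring rule addresses the second. However, the two interact. An expensive agent can bid low, do little work, and still collect part of the score. Large fines deter this, but the fines that an agent can pay are limited, and are often zero.

Miller et al. [13] showed how to scale a scoring rule to induce a given precision when costs are known. Papakonstantinou, Rogers, Gerding and Jennings [16] handled unknown costs by scaling the rule with the second lowest bid. They observed that the winner then produces too much precision at the centre's expense, and that shifting the payments to be positive destroys truthfulness. They asked how far the payment can be reduced, and whether estimates can be bought from several agents and fused without waiting for the outcome. Their later work [17] gives truthful mechanisms for several agents, but does not optimise over mechanisms.

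Other work treats parts of this problem. Osband [15] studied forecasters with unknown costs under quadratic loss. McAfee and McMillan [12], Laffont and Tirole [11], and Braverman and Oshri [2] auction incentive contracts. Optimal rewards for a single forecaster are studied in [7, 18, 20], and Hu et al. [8] auction data whose quality is private but fixed. Closest to this paper, Chakraborty, Khalil and Lawarrée [3] show that bidders who can win and then shirk may make competition harmful and inefficient allocation optimal. That qualitative insight is theirs. Their model has no required precision and no estimate to be reported, and so does not determine the price of an estimate.

We determine that price. For independent, identically and regularly distributed power costs, and sufficiently many agents, our contributions are as follows:

- We find the least expected payment for every fine limit, and give a mechanism that approaches it. The solution is explicit for a single supplier. For fused estimates with strictly convex costs it is given by a fixed point.
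- We identify the exact fine at which this payment falls to Myerson's optimum [14] for verifiable precision. Above that fine, our mechanism attains the optimum. With a single supplier, no dominant-strategy mechanism with bounded fines does so.
- We show that, with three or more agents and uncapped prizes, the least payment is the same when the outcome is never observed.
- We solve the experimental setting of [16] for every number of agents from three upwards and every fine limit.

Several of our tools are borrowed. The lower bound combines Myerson's envelope argument with the likelihood-ratio reasoning of limited-liability contracting [9]. The shifted virtual costs resemble those for bidders with budgets [10]. Rare audits are a standard device [5, 19].

Section 2 gives the model, and section 3 relates scoring rules to limited liability. Section 4 presents the mechanism and proves its optimality. Section 5 evaluates it, and section 6 concludes.

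## 2 INFORMATION ELICITATION PROBLEM

A centre wants an estimate of $x_0\in\mathbb R$. There are $N\ge2$ risk neutral agents. Agent $i$ privately chooses one precision $\theta_i\ge0$ at cost $c_i\theta_i^\gamma$, where $\gamma\ge1$ is known. We call $\theta_i^\gamma$ its *effort*. If $\theta_i>0$, it observes $x_i\sim\mathcal N(x_0,1/\theta_i)$, with errors independent across agents.

We normalise the required precision to one and consider two requirements:

- *Single source:* $\max_i\theta_i\ge1$, as in [16].
- *Fusion:* $\sum_i\theta_i\ge1$, so that the precision-weighted mean is accurate enough.

The private coefficients $c_i$ are independent, with distribution $F$ and continuous positive density $f$ on $[a,b]$, where $0<a<b$. Throughout, $F$ is *regular* in the following sense: $F(c)/(cf(c))$ is nondecreasing and $(1-F(c))/(cf(c))$ is nonincreasing. This holds whenever $\ln c$ has a log-concave density, and so covers uniform distributions and truncated lognormal, gamma and Pareto distributions. Define

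$$r=2\gamma-1,\qquad \kappa=1+\frac1r,\qquad \psi_\mu(c)=c+\frac{F(c)-\mu}{f(c)}.$$

By regularity, $\psi_\mu(c)/c$ is nondecreasing for every $\mu\in[0,1]$. In particular, the usual virtual cost $\psi_0$ is strictly increasing, with $\psi_0(a)=a$.

A *two-stage mechanism* begins with an arbitrary, possibly randomised, exchange of private messages. The agents then choose their precisions and simultaneously submit reports. Finally, the centre observes $x_0$ and makes payments, which may depend on everything it has seen.

As in [16], the prior is diffuse, so an agent who observes $x_i$ has belief $\mathcal N(x_i,1/\theta_i)$. To make expectations well defined, we adopt the usual convention. Payments are invariant under a common translation of $x_0$ and the reported means, and translating an agent's observation only translates its reported mean.

A mechanism is *admissible* if every payment is at least $-L$ and it has a Bayes–Nash equilibrium in which:

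1. estimates are reported truthfully and meet the requirement almost surely;
2. every type has a finite expected payment and a nonnegative expected utility.

Deviations may combine a false bid, any precision and a false report. The fine limit applies to every participant, whether hired or not, and there is no upper limit on payments. We write $\Pi(L)$ for the infimum of the expected total payment over admissible mechanisms and such equilibria.

## 3 SCORING RULES AND LIMITED LIABILITY

We first derive a constraint that every admissible mechanism obeys. We then describe scoring rules that come arbitrarily close to it.

### 3.1 The Rent from Hidden Effort

Let $U_i(c)$ and $q_i(c)$ be the expected utility and expected effort of agent $i$ in equilibrium, given that its coefficient is $c$.

**Lemma 1.** *In every admissible mechanism,*

$$U_i(c)=U_i(b)+\int_c^b q_i\qquad\text{and}\qquad U_i(c)+L\ge r\,c\,q_i(c).\tag{1}$$

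*The expected payment to agent $i$ is $U_i(b)+\int_a^b\psi_0q_if$.*

*Proof.* Type $c$ can imitate type $c'$ in both stages, so $U_i(c)\ge U_i(c')+(c'-c)q_i(c')$. Hence $q_i$ is nonincreasing and the first identity holds. Type $c$ expects the payment $W=U_i(c)+cq_i(c)$. Averaging over $c$ and changing the order of integration gives the last claim.

For the inequality, fix $v\in(0,1)$. Let the agent produce $v\theta$ whenever it would have produced $\theta$, and otherwise behave as before. Conditional on all other randomness, its payment plus $L$ is a nonnegative function of its own error $e$. The density of that error satisfies

$$\sqrt{\frac{v\theta}{2\pi}}\exp\Big(-\frac{v\theta e^2}{2}\Big)\ \ge\ \sqrt v\,\sqrt{\frac{\theta}{2\pi}}\exp\Big(-\frac{\theta e^2}{2}\Big).$$

When $\theta=0$, nothing changes. The deviation therefore loses at most $(1-\sqrt v)(W+L)$ in payment, and it saves $(1-v^\gamma)cq_i(c)$ in cost. Since it is unprofitable, letting $v\uparrow1$ gives $W+L\ge2\gamma cq_i(c)$, which is the claim. ∎

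In particular, $\Pi(L)$ is at least

$$\Pi_0=\mathbb E\Big[\min_\theta\sum_i\psi_0(c_i)\theta_i^\gamma\Big],$$

where the minimum is over precisions that meet the requirement. This is the classical optimum when precision is verifiable [4, 14].

### 3.2 Pseudo-Spherical Rules

For $k>1$, the pseudo-spherical rule [6] gives a reported density $g$ the score

$$S(g,x_0)=\big(g(x_0)/\|g\|_k\big)^{k-1}.$$

It is nonnegative, and strictly proper by Hölder's inequality. The case $k=2$ is the spherical rule preferred in [16].

A truthful agent with precision $\theta$ expects the score $\bar S(\theta)=\|g\|_k=C_k\theta^\eta$, where $C_k$ is a constant and $\eta=(k-1)/(2k)$. An agent with no estimate expects $\bar S(0)=0$. Since $2\eta<1$, the function $\bar S$ is concave in $\sqrt\theta$. Hence, for all $\hat\theta>0$ and $v\ge0$,

$$\bar S(v\hat\theta)/\bar S(\hat\theta)\le1+2\eta(\sqrt v-1).\tag{2}$$

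We use only nonnegativity, strict propriety and (2). Note that $\eta\uparrow1/2$ as $k\to\infty$.

## 4 OPTIMAL ELICITATION MECHANISM FOR UNKNOWN COSTS

The mechanism is built from an *assignment rule*. This is a symmetric, possibly random, map from bids to precisions in $[0,1]^N$ that meets the requirement almost surely. Let $q(c)$ be the expected effort assigned to an agent who bids $c$ when the others are truthful. With $z^+=\max(z,0)$, put

$$u=r\,a\,q(a)-\int_a^bq-L,\qquad \varepsilon=\gamma\Big(\frac1\eta-2\Big)a\,q(a),\qquad U(c)=(u+\varepsilon)^++\int_c^bq.\tag{3}$$

1. **First Stage**
   - Each agent submits a bid $\hat c\in[a,b]$.
   - The centre applies the assignment rule and privately tells each agent its precision $\hat\theta$.
2. **Second Stage**
   - Each agent with $\hat\theta>0$ reports an estimate and its precision, which define a Gaussian density $g$.
   - Each agent receives $\alpha S(g,x_0)+\beta$, where the first term is omitted if $\hat\theta=0$, and

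$$\alpha=\frac{\gamma\,\hat c\,\hat\theta^\gamma}{\eta\,\bar S(\hat\theta)},\qquad \beta=U(\hat c)-\Big(\frac\gamma\eta-1\Big)\hat c\,q(\hat c).\tag{4}$$

The score is scaled by the agent's own bid, which removes the excess precision found in [16]. The agent is kept from manipulating this scale by the rate at which its assignment falls with its bid.

### 4.1 Economic Properties of the Mechanism

We establish two properties:

1. The mechanism is admissible whenever expected effort falls at least as fast as $c^{-\kappa}$.
2. Under five conditions on the assignment rule, its payment tends to $\Pi(L)$.

The theorems that follow construct rules satisfying these conditions.

**Lemma 2.** *If $c^\kappa q(c)$ is nonincreasing, then bidding truthfully, producing $\hat\theta$ and reporting truthfully is an equilibrium, and the mechanism is admissible. Its expected total payment is $N(u+\varepsilon)^++N\int_a^b\psi_0qf$.*

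*Proof.* Suppose that type $c$ bids $\hat c$, is assigned $\hat\theta>0$, and produces $v\hat\theta$. By strict propriety, it does best to report its estimate and precision truthfully. By (2), its expected score payment less its cost is at most

$$\hat\theta^\gamma\big[\gamma\hat c/\eta+2\gamma\hat c(\sqrt v-1)-cv^\gamma\big].$$

The bracket is concave in $v$. It is largest at $v^\gamma=(\hat c/c)^\kappa$, where it equals $\gamma\hat c/\eta-2\gamma\hat c+r\hat c^\kappa c^{1-\kappa}$. An agent assigned zero gains nothing by working. Averaging over $\hat\theta$ and adding $\beta$ bounds the agent's utility by

$$U(\hat c)+r\,q(\hat c)\big(\hat c^\kappa c^{1-\kappa}-\hat c\big)=U(\hat c)+\hat c^\kappa q(\hat c)\int_c^{\hat c}z^{-\kappa}dz\le U(\hat c)+\int_c^{\hat c}q=U(c).$$

The inequality holds for either ordering of $c$ and $\hat c$, because $z^\kappa q(z)$ is nonincreasing. Choosing $\hat c=c$ and $v=1$ yields exactly $U(c)\ge0$. This proves the equilibrium and participation claims.

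It remains to check the fines. Since $q(z)\le q(a)(a/z)^\kappa$, we have $\int_a^cq+rcq(c)\le raq(a)$. That is,

$$U(c)-rcq(c)\ge U(a)-raq(a),\tag{5}$$

with equality if $z^\kappa q(z)$ is constant on $[a,c]$. We also have $cq(c)\le aq(a)$ and $\gamma/\eta-1=r+\gamma(1/\eta-2)$. Therefore

$$\beta\ge U(a)-raq(a)-\varepsilon=(u+\varepsilon)^+-(u+\varepsilon)-L\ge-L.$$

The score is nonnegative, so every payment is at least $-L$. The payment formula follows from Lemma 1. ∎

Next we give conditions for optimality. A *certificate* consists of an assignment rule, a threshold $t\in[a,b]$, a number $m\in[0,1]$ and a continuous function $\varphi>0$ on $[a,b]$, such that:

- **(C1)** The rule minimises $\mathbb E\sum_i\varphi(c_i)\theta_i^\gamma$ subject to the requirement.
- **(C2)** $c^\kappa q(c)$ is nonincreasing on $[a,b]$ and constant on $[a,t]$.
- **(C3)** On $(t,b]$, $\varphi=\psi_m$. On $[a,t]$, $\varphi\ge\psi_m$ and $\varphi(c)/c$ is nonincreasing.
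- **(C4)** $\int_a^t(\varphi-\psi_0)\,c^{-\kappa}f\,dc=m\,r\,t^{1-\kappa}$.
- **(C5)** $u\ge0$ if $m>0$, and $u\le0$ if $m<1$.

We call $[a,t]$ the *pool*.

**Lemma 3.** *For any certificate,*

$$\Pi(L)=\mathbb E\Big[\min_\theta\sum_i\varphi(c_i)\theta_i^\gamma\Big]-NmL=Nu^++N\int_a^b\psi_0qf.\tag{6}$$

*The mechanism built from its assignment rule pays at most $\Pi(L)+2\gamma Naq(a)/(k-1)$.*

*Proof.* We construct a multiplier for the inequality in (1). Let

$$M(c)=\frac{c^{\kappa-1}}r\int_a^c(\varphi-\psi_0)\,z^{-\kappa}f\,dz\qquad(a\le c\le t),$$

and let $M=m$ on $(t,b]$. Then $M(a)=0$, and $M$ is continuous by (C4). Differentiation on the pool, and (C3) above it, give

$$\varphi f=\psi_0f-M+rcM'\qquad(c\ne t).\tag{7}$$

We claim that $M$ is nondecreasing. For $\mu\in[0,1]$, let $H_\mu(c)=c^{1-\kappa}(M(c)-\mu)$ on $[a,t]$. Then

$$H_\mu'(c)=\frac{c^{1-\kappa}f(c)}r\Big(\frac{\varphi(c)}c-\frac{\psi_\mu(c)}c\Big).$$

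The bracket is nonincreasing, so $H_\mu$ is quasi-concave. For $\mu=m$ the bracket is nonnegative and $H_m(t)=0$, so $M\le m$. For $\mu\in[0,m]$ we have $H_\mu(t)\ge0$, so $H_\mu(c)\ge0$ implies $H_\mu\ge0$ throughout $[c,t]$. Taking $\mu=0$ and $c=a$ shows that $M\ge0$. Taking $\mu=M(c)$ then proves the claim.

Now consider any admissible mechanism. By Lemma 1, $\int(U_i+L-rcq_i)\,dM\ge0$ and $\int U_i\,dM=mU_i(b)+\int Mq_i$. Subtracting the first of these integrals from the payment to agent $i$, and using (7), gives

$$U_i(b)+\int\psi_0q_if\ \ge\ (1-m)U_i(b)-mL+\int\varphi q_if\ \ge\ -mL+\int\varphi q_if.\tag{8}$$

Summing over $i$ shows that $\Pi(L)$ is at least the middle expression in (6).

Next, evaluate (8) at $q_i=q$ and $U_i(c)=u^++\int_c^bq$. The second inequality is tight by (C5). The first is tight if $m=0$, since then $M=0$. If $m>0$, then $u\ge0$, so $U_i(a)+L=raq(a)$. The equality case of (5) then gives $U_i+L=rcq$ on the pool, which supports $dM$. So the first inequality is tight here too.

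Together with (C1), this shows that the last two expressions in (6) agree. By Lemma 2, our mechanism pays at most $N\varepsilon=2\gamma Naq(a)/(k-1)$ more than their common value. Letting $k\to\infty$ completes the proof. ∎

### 4.2 Buying from a Single Source

For $t\in(a,b]$, define

$$J(t)=\int_a^tc^{-\kappa}f\,dc,\qquad K(t)=\frac{1-(1-F(t))^N}{N\,J(t)},$$

$$m(t)=\frac{\int_a^t(\psi_0(t)-\psi_0(c))\,c^{-\kappa}f\,dc}{r\,t^{1-\kappa}+J(t)/f(t)},\qquad u(t)=rK(t)t^{1-\kappa}-\int_t^b(1-F)^{N-1}-L.$$

These functions extend continuously to $t=a$, with $K(a)=a^\kappa$ and $m(a)=0$. Choose the parameters as follows:

- If some $t\in[a,b]$ has $m(t)\ge1$ or $u(t)\le0$, take the least such $t$. Put $m=m(t)$ and $\lambda=\psi_m(t)$.
- Otherwise, put $t=b$, $m=1$ and $\lambda=2\gamma\,\mathbb E[c^{1-\kappa}]/\mathbb E[c^{-\kappa}]$.

**Theorem 1.** *Consider the single source requirement, or fusion with $\gamma=1$. Suppose that $N\ge1+\kappa/(af(a))$. Then, for every $L\ge0$,*

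$$\Pi(L)=\mathbb E\big[\max\{\lambda,\ \psi_m(\min\nolimits_ic_i)\}\big]-NmL.$$

*This value is approached by hiring one agent, at precision exactly one. If any bid is at most $t$, the agent is drawn from those bidders by a lottery in which a bid $c$ has interim winning probability $K(t)c^{-\kappa}$. Otherwise the lowest bidder is hired.*

*Proof.* Let $q_0=(1-F)^{N-1}$. By regularity, $(N-1)cf/(1-F)\ge(N-1)af(a)\ge\kappa$. Hence $c^\kappa q_0(c)$ is nonincreasing.

Put $q=K(t)c^{-\kappa}$ on $[a,t]$ and $q=q_0$ above $t$. The number $K(t)$ is the average of $c^\kappa q_0(c)$ over $[a,t]$ with weights $c^{-\kappa}f$. It therefore lies between $t^\kappa q_0(t)$ and $a^\kappa$, which gives (C2) and $q\le1$. The same average over a shorter interval $[a,c]$ is at least $K(t)$. Consequently,

$$N\int_a^cqf\le N\int_a^cq_0f=1-(1-F(c))^N,\tag{9}$$

with equality for $c\ge t$.

Border's theorem [1] states that a nonincreasing $q:[a,b]\to[0,1]$ is the interim winning probability of a symmetric rule selecting at most one agent if and only if $N\int_a^cqf\le1-(1-F(c))^N$ for all $c$. So the required rule exists. After a change on a null set of bid profiles, its winning probability is $q(c)$ at every bid. Equality in (9) for $c\ge t$ means that, almost surely, somebody is hired and the selection is as described in the theorem.

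Set $\varphi=\lambda$ on $[a,t]$ and $\varphi=\psi_m$ above $t$. In the first case of the definition, $m(t)$ is precisely the solution of (C4) when $\lambda=\psi_m(t)$. It is nonnegative because $\psi_0$ increases, and at most one by the choice of $t$.

In the second case, (C4) follows from the identity

$$\int_a^b\psi_0c^{-\kappa}f\,dc+rb^{1-\kappa}=2\gamma\,\mathbb E[c^{1-\kappa}],\tag{10}$$

which is an integration by parts. The constant $\lambda$ that solves (C4) increases with $m$. Since $m(b)<1$ in this case, we get $\lambda\ge\psi_{m(b)}(b)\ge\psi_1(b)$.

In both cases, then, $\lambda\ge\psi_m(t)$, with equality if $t<b$. Also $\lambda\ge a$, directly if $t=a$ and by (C4) otherwise. Regularity now gives (C3), and shows that $\varphi=\max\{\lambda,\psi_m\}$ is positive, continuous and nondecreasing.

Under either requirement in the theorem, the least value of $\sum_i\varphi(c_i)\theta_i^\gamma$ is $\varphi(\min_ic_i)$. Its expectation is $N\int\varphi q_0f$. This equals $N\int\varphi qf$, because $\varphi$ is constant on the pool and (9) is tight at $t$. So (C1) holds.

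Finally, the quantity $u$ in (3) equals $u(t)$. In the first case with $t=a$, we have $m=0$ and $u\le0$. In the first case with $t>a$, continuity gives $u\ge0$ and $m\le1$, with at least one equality. In the second case, $u>0$ and $m=1$. Thus (C5) holds, and Lemma 3 applies. ∎

For linear costs, $\kappa=2$. Within the pool, doubling a bid therefore divides the chance of being hired by four. The next result shows how sharply the benefit of competition depends on fines.

**Corollary 1.** *Under the requirements of Theorem 1, $\Pi(0)\ge2\gamma a$ for every $N$. For every fixed $L>0$, however, $\Pi(L)\to a$ as $N\to\infty$.*

*Proof.* When $L=0$, Lemma 1 shows that each type expects a payment of at least $2\gamma cq_i(c)$. Total effort is at least one, which gives the first claim.

For $L>0$, fix $t_1>a$ so close to $a$ that $m(\cdot)<1$ on $[a,t_1]$. This function does not depend on $N$. Since $K(t_1)\to0$, we have $u(t_1)<0$ for large $N$, and so $t\le t_1$. Theorem 1 then gives $\limsup\Pi(L)\le\psi_0(t_1)$. Now let $t_1\downarrow a$, and note that $\Pi(L)\ge\Pi_0\ge a$. ∎

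### 4.3 Fusing Several Estimates

When $\gamma>1$, it is cheaper to divide the work. The optimum has the same structure, but $\varphi$ now varies within the pool. Let $B=\max\{\psi_0(b),2\gamma b\}$ and $s(p)=p^{-1/(\gamma-1)}$.

**Theorem 2.** *Consider fusion with $\gamma>1$, and suppose that $N\ge1+2(\gamma-1)(B/a)^{1/(\gamma-1)}$. For every $L\ge0$ there is a certificate with assignment rule*

$$\hat\theta_i=\frac{s(\varphi(c_i))}{\sum_js(\varphi(c_j))}.\tag{11}$$

*Hence $\Pi(L)=\mathbb E\big[(\sum_is(\varphi(c_i)))^{1-\gamma}\big]-NmL$.*

*Proof.* For any $\varphi>0$, the first-order conditions show that (11) uniquely minimises $\sum_i\varphi(c_i)\theta_i^\gamma$ subject to $\sum_i\theta_i\ge1$. The minimum is $(\sum_is(\varphi(c_i)))^{1-\gamma}$. So (C1) is automatic, and we need to find $\varphi$, $t$ and $m$.

*Step 1: the response of effort.* Let $\mathcal K$ be the set of continuous functions from $[a,b]$ to $[a,B]$. For $\varphi\in\mathcal K$ and $p\ge a$, put

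$$\sigma(p)=\frac{s(p)}{s(p)+\sum_{j=2}^Ns(\varphi(c_j))},\qquad D(p)=\mathbb E[\sigma(p)^\gamma].$$

Then $q(c)=D(\varphi(c))$. The bound on $N$ gives $\sigma\le1/r$, and so

$$\frac{d\ln\sigma^\gamma}{d\ln p}=-\frac{\gamma(1-\sigma)}{\gamma-1}\le-\kappa.$$

Thus $p^\kappa D(p)$ is nonincreasing, and $D$ decreases strictly to zero. Writing $c^\kappa q=(c/\varphi)^\kappa\varphi^\kappa D(\varphi)$, we see that

$$c^\kappa q(c)\text{ is nonincreasing on any interval where }\varphi(c)/c\text{ is nondecreasing.}\tag{12}$$

*Step 2: a fixed point.* Given $(\varphi,\lambda)\in\mathcal K\times[a,B]$, define $P(c)\ge\lambda$ by

$$D(P(c))=D(\lambda)(a/c)^\kappa.$$

Then $P(a)=\lambda$ and $P$ is strictly increasing. The ratio $P(c)/c$ is nonincreasing, because its $\kappa$th power is proportional to $P^\kappa D(P)$. In particular, $P$ is Lipschitz with constant $B/a$.

Let $M$ be the unique solution of the Lipschitz differential equation

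$$rcM'=\big((P-\psi_0)f+M\big)^+,\qquad M(a)=0,\tag{13}$$

and put $m=M(b)$. The expression inside the bracket equals $(P(c)-\psi_{M(c)}(c))f(c)$. With $u$ computed from $q=D\circ\varphi$ by (3), define

$$\tilde\varphi=\min\big\{B,\ \max\{P,\psi_{\min(m,1)}\}\big\},$$

and let $\tilde\lambda$ be the point of $[a,B]$ nearest to $\lambda+\min\{u,1-m\}$.

The map $(\varphi,\lambda)\mapsto(\tilde\varphi,\tilde\lambda)$ sends the closed convex set $\mathcal K\times[a,B]$ into itself. It is continuous in the uniform norm, since $D$ is jointly continuous in $(\varphi,p)$ and strictly monotone in $p$, and solutions of (13) depend continuously on $P$. The functions $\tilde\varphi$ are equicontinuous, so the image is relatively compact. Schauder's theorem therefore gives a fixed point.

*Step 3: the fixed point is a certificate.* Suppose first that $\lambda=a$. Then $P(c)\le c\le\psi_0(c)$, so $M=0$, $m=0$ and $\varphi=\psi_0$. The equation $\tilde\lambda=\lambda$ gives $u\le0$. With $t=a$, all the conditions hold, using (12) for (C2).

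Suppose now that $\lambda>a$. Then $\tilde\lambda=\lambda$ gives $u\ge0$ and $m\le1$. Let $t$ be the first point at which $P(t)=\psi_{M(t)}(t)$, or $t=b$ if there is none. We have $t>a$, since $P(a)>\psi_0(a)$.

If there is such a point, then $P\le\psi_{M(t)}$ on $[t,b]$, because $P/c$ is nonincreasing and $\psi_{M(t)}/c$ is nondecreasing. So $M$ is constant there. In either case $M(t)=m$. On $[a,t]$ we have $P(c)\ge\psi_{M(c)}(c)\ge\psi_m(c)$, so (13) is linear there. Solving it gives (C4) with $P$ in place of $\varphi$.

We next check that $P(t)\le B$. If $P(t)=\psi_m(t)$, then $P(t)\le\psi_0(b)$. Otherwise $t=b$, and (C4) for $P$, together with $m\le1$ and (10), gives

$$\frac{P(b)}b\,\mathbb E[c^{1-\kappa}]\le\mathbb E[P(c)c^{-\kappa}]\le2\gamma\,\mathbb E[c^{1-\kappa}].$$

Hence $P(b)\le2\gamma b\le B$.

The truncation at $B$ therefore has no effect. We have $\varphi=P$ on $[a,t]$ and $\varphi=\psi_m$ on $(t,b]$, which proves (C3) and (C4). Condition (C2) follows from the definition of $P$, from (12), and from the continuity of $q$. Finally, $a<\lambda<P(t)\le B$, so $\tilde\lambda=\lambda$ forces $\min\{u,1-m\}=0$. This gives (C5). ∎

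### 4.4 When Hidden Effort Is Free

Let $q_0$ be the expected effort under the rule that minimises $\sum_i\psi_0(c_i)\theta_i^\gamma$, and define the critical fine

$$L^*=r\,a\,q_0(a)-\int_a^bq_0.$$

A mechanism is *ex post incentive compatible* if each agent's equilibrium strategy remains optimal when it knows the others' costs. Dominant-strategy mechanisms have this property.

**Theorem 3.** *Under the hypotheses of Theorem 1 or Theorem 2:*

1. *$\Pi(L)=\Pi_0$ if and only if $L\ge L^*$.*
2. *If $L>L^*$, our mechanism pays exactly $\Pi_0$ for all sufficiently large $k$.*
3. *With a single source and any finite $L$, no admissible ex post incentive compatible mechanism pays exactly $\Pi_0$.*

*Proof.* The function $c^\kappa q_0(c)$ is nonincreasing, by the proof of Theorem 1 or by (12). For this rule $u=L^*-L$. If $L\ge L^*$, then $\varphi=\psi_0$, $t=a$ and $m=0$ give a certificate of value $\Pi_0$. If $L>L^*$, then $(u+\varepsilon)^+=0$ for large $k$, and Lemma 2 gives part 2.

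Conversely, suppose that $\Pi(L)=\Pi_0$, and take the certificate constructed in Theorem 1 or 2. By (6), it has $u\le0$, and its rule minimises $\sum_i\psi_0(c_i)\theta_i^\gamma$ almost surely. That minimiser is almost surely unique, so $q=q_0$ almost everywhere. Both functions are continuous at $a$. Hence $L^*-L=u\le0$.

For part 3, a mechanism paying $\Pi_0$ must almost surely have the cheapest agent produce precision exactly one. Fix an agent, the others' costs, and two types $c<c'$ of this agent for which that happens. Each type can imitate the other, so both expect the same payment $W$.

Let $V(\theta)$ be the expected payment from behaving as type $c$ but producing $\theta$. Then $V(1)=W$, and incentive compatibility for the two types gives

$$V(\theta)-W\le\min\{c(\theta^\gamma-1),\ c'(\theta^\gamma-1)\}.\tag{14}$$

Now $(V(\theta)+L)/\sqrt\theta=\int h(e)\exp(-\theta e^2/2)\,de$ for some $h\ge0$. This is convex in $\theta$, and finite by (14). So $V$ has one-sided derivatives with $V'(1-)\le V'(1+)$. But (14) gives $V'(1-)\ge\gamma c'>\gamma c\ge V'(1+)$, a contradiction. ∎

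### 4.5 Eliciting Estimates without the Outcome

Finally, we remove the observation of $x_0$. The centre occasionally and secretly hires two precise referees, who are scored against each other and supply the reference for everybody else.

**Theorem 4.** *Under the hypotheses of Theorem 1 or Theorem 2, with $N\ge3$, the value $\Pi(L)$ is unchanged if payments may not depend on $x_0$.*

*Proof.* The lower bound still applies, so we need only a construction. Fix a certificate, an order $k$ and $\delta\in(0,1]$. Write $\eta_0=(k-1)/(2k)$.

Suppose that a reference $y\sim\mathcal N(x_0,w)$ is available, with error independent of the agent's. A report $(x,\theta')$ can be scored by applying $S$ to the density $\mathcal N(x,1/\theta'+w)$ at $y$. This score is nonnegative and strictly proper. A truthful agent with precision $\theta$ expects $C_k(1/\theta+w)^{-\eta_0}$.

For an agent assigned $\hat\theta$, take $w=\delta/\hat\theta$. Its expected score at precision $v\hat\theta$, divided by that at $\hat\theta$, is

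$$\Big(\frac{(1+\delta)v}{1+\delta v}\Big)^{\eta_0}.$$

This is concave in $\sqrt v$, because $z/\sqrt{1+\delta z^2}$ is concave for $z\ge0$ and $2\eta_0<1$. Its derivative at $v=1$ is $\eta=\eta_0/(1+\delta)$. So (2) holds with this $\eta$, and Lemma 2 applies to the resulting payments (4).

To supply the references, define

$$\Theta(c)=\arg\max_\theta\big[A(1/\theta+\delta)^{-\eta_0}-c\theta^\gamma\big].$$

The objective is strictly concave and tends to $-\infty$, so the maximiser exists and is unique. Choose $A$ so large that the derivative at $\theta=1/\delta$ is positive when $c=b$. Then $\Theta(c)\ge1/\delta$ for every $c\in[a,b]$.

With probability $\zeta>0$, independently of everything else, the centre holds an audit and chooses two referees uniformly at random. Only the referees are told. They lose their ordinary assignments and payments. Any reference of variance $w\ge\delta$ can be made from referee $j$'s report by adding independent Gaussian noise of variance $w-1/\Theta(\hat c_j)$. Payments are as follows:

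- A referee receives $A/C_k$ times its score against a reference of variance $\delta$, made from the other referee's report.
- Every other agent receives $\beta$. In an audit it also receives $\alpha/\zeta'$ times its score against a reference of variance $\delta/\hat\theta\ge\delta$. Here $\zeta'=\zeta(N-2)/(N-2\zeta)>0$ is the probability of an audit given that the agent is not a referee.

Suppose that the other agents bid and report truthfully, and produce $\Theta(c_j)$ as referees and $\hat\theta_j$ otherwise. A referee's best response is then to produce $\Theta(c)$ and report truthfully. Its utility in this role is nonnegative and does not depend on its own bid. Conditional on not being a referee, an agent faces exactly the expected payments of Lemma 2. The prescribed behaviour is therefore an equilibrium, with nonnegative expected utilities.

Every payment is at least $-L$. In an audit, either referee alone meets the requirement. The expected total payment is at most $\Pi(L)+N\varepsilon+2\zeta A\delta^{-\eta_0}$. Choose $k$ and $\delta$ to make $\varepsilon$ small, then choose $A$, and finally let $\zeta\downarrow0$. ∎

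## 5 ANALYTICAL EVALUATION

We now apply these results to the setting simulated in [16], where costs are linear and $c_i$ is uniform on $[1,2]$. Here $r=1$, $\kappa=2$ and $\psi_\mu(c)=2c-1-\mu$. Theorem 1 applies for every $N\ge3$, and direct integration gives

$$m(t)=2(t-1-\ln t),\qquad u(t)=\frac{1-t(2-t)^N}{N(t-1)}-L,\qquad L^*=1-\frac1N.$$

We have $m(t)<1$ on $[1,2]$. Also $u(t)\ge1/N-L$, with equality only at $t=2$. This yields table 1.

**Table 1.** The least expected payment for linear costs uniform on $[1,2]$ and $N\ge3$.

| Fine limit | Pool | $\Pi(L)$ |
|---|---|---|
| $0\le L\le1/N$ | all bidders | $4\ln2-NL$ |
| $1/N<L<1-1/N$ | $[1,t]$, with $t$ the least root of $u(t)$ | $2t-1+\frac{2(2-t)^{N+1}}{N+1}-(1+NL)\,m(t)$ |
| $L\ge1-1/N$ | none | $1+\frac2{N+1}$ |

Consider first the last row. Write $c_{(1)}$ and $c_{(2)}$ for the two lowest coefficients. The entry equals $\mathbb E[c_{(2)}]$, which is the upper of the two reference curves in figure 1 of [16]. The whole loss from excess precision can therefore be removed, whereas the gap to $\mathbb E[c_{(1)}]$ cannot be reduced.

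This does not even require a new scoring rule. With the spherical rule, the mechanism of [16] pays $c_{(2)}\big(4(c_{(2)}/c_{(1)})^{1/3}-3\big)$ in expectation, and its fines approach $3c_{(2)}\ge3$. By Lemma 2, ours uses the same rule to pay exactly $\mathbb E[c_{(2)}]$, with fines of at most $3-1/N$. What is given up is the dominance of truthful bidding, and Theorem 3 shows that this is necessary for exact optimality.

Consider now the case without fines. The least payment is $4\ln2\approx2.77$, however many agents take part, and a bid $c$ wins with probability $2/(Nc^2)$. By contrast, always hiring the cheapest agent at precision one forces $U_i(b)\ge L^*$, by (1). That policy costs at least $N+2/(N+1)$, so its ratio to the optimum grows without bound.

## 6 CONCLUSIONS

We determined the least expected payment for a Gaussian estimate of a required precision, for every fine limit, when sufficiently many risk neutral agents have independent, identically and regularly distributed power costs. Hidden effort adds one constraint to the classical procurement problem, and pseudo-spherical rules meet it in the limit. The constraint is harmless above a critical fine. Below that fine, it makes the centre spread the work by a power law. The same structure governs fused estimates, and with three or more agents the outcome need not be observed.

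These results have limits. The optimum is in general an infimum, and our mechanisms approach it with large, rare prizes. Truthfulness is a Bayes–Nash equilibrium, and we do not claim that it is the only one.

Two directions remain open. The first is to treat markets below our thresholds on $N$, where the classical assignment may fall too slowly for Lemma 2 to apply. The second is to cap prizes as well as fines. The audits of Theorem 4 could then no longer be made arbitrarily rare, and observing the outcome might have a positive value.

## REFERENCES

[1] K. C. Border, 'Implementation of reduced form auctions: a geometric approach', *Econometrica*, 59(4), (1991).

[2] M. Braverman and G. Oshri, 'Contracting experts with unknown cost structures', arXiv:1404.7239, (2014).

[3] I. Chakraborty, F. Khalil and J. Lawarrée, 'Competitive procurement with ex post moral hazard', CESifo Working Paper 8863, (2021).

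[4] S. Dasgupta and D. F. Spulber, 'Managing procurement auctions', *Information Economics and Policy*, 4(1), (1990).

[5] A. Gao, J. R. Wright and K. Leyton-Brown, 'Incentivizing evaluation via limited access to ground truth: peer-prediction makes things worse', arXiv:1606.07042, (2016).

[6] T. Gneiting and A. E. Raftery, 'Strictly proper scoring rules, prediction, and estimation', *Journal of the American Statistical Association*, 102, (2007).

[7] J. D. Hartline, Y. Li, L. Shan and Y. Wu, 'Optimization of scoring rules', arXiv:2007.02905, (2020).

[8] Y. Hu, M. J. Wainwright and S. Bates, 'Buying data of unknown quality: statistical information procurement auctions', arXiv:2604.08821, (2026).

[9] R. D. Innes, 'Limited liability and incentive contracting with ex-ante action choices', *Journal of Economic Theory*, 52(1), (1990).

[10] J.-J. Laffont and J. Robert, 'Optimal auction with financially constrained buyers', *Economics Letters*, 52(2), (1996).

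[11] J.-J. Laffont and J. Tirole, 'Auctioning incentive contracts', *Journal of Political Economy*, 95(5), (1987).

[12] R. P. McAfee and J. McMillan, 'Competition for agency contracts', *RAND Journal of Economics*, 18(2), (1987).

[13] N. Miller, P. Resnick and R. Zeckhauser, 'Eliciting informative feedback: the peer-prediction method', *Management Science*, 51(9), (2005).

[14] R. B. Myerson, 'Optimal auction design', *Mathematics of Operations Research*, 6(1), (1981).

[15] K. Osband, 'Optimal forecasting incentives', *Journal of Political Economy*, 97(5), (1989).

[16] A. Papakonstantinou, A. Rogers, E. H. Gerding and N. R. Jennings, 'A truthful two-stage mechanism for eliciting probabilistic estimates with unknown costs', in *Proceedings of ECAI*, (2008).

[17] A. Papakonstantinou, A. Rogers, E. H. Gerding and N. R. Jennings, 'Mechanism design for the truthful elicitation of costly probabilistic estimates in distributed information systems', *Artificial Intelligence*, 175(2), (2011).

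[18] M. Papireddygari and B. Waggoner, 'Contracts with information acquisition, via scoring rules', arXiv:2204.01773, (2022).

[19] D. Rahman, 'But who will monitor the monitor?', *American Economic Review*, 102(6), (2012).

[20] F. Wu, 'Incentivizing information acquisition', arXiv:2410.13978, (2024).
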